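# Well-Posed Critics Under Off-Policy Training and Function Approximation: The Exact Cost of Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many temporal-difference equations an off-policy linear critic needs if its variance is to be uniformly bounded and its solution is to determine the actor's objective on every problem. With $n$ features, discount $\gamma$ and importance ratios at most $\bar\rho$, the number is exactly $\binom{n-1+k}{k}$. Here $k$ is the first of $0,1,3,5,\dots$ with $\gamma^{2k+2}\bar\rho<1$, and discounts that give equality are excluded. The lower bound allows any piecewise analytic eligibility trace, with arbitrary nonlinear dependence on past features and ratios. A tensor version of Emphatic-TD attains it and has a uniform error bound. Hence, once $\gamma^4\bar\rho>1$, no trace of linear or quadratic size is enough. In the same regime, a stable linear TD method with bounded variance needs $n-o(n)$ auxiliary weights, so the second weight vector of Gradient-TD cannot be removed.

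## 1. Introduction and Related Works

An off-policy actor can differentiate through its critic only if the critic's equations determine the quantity being maximized. Two families of linear-cost critics are in common use. Gradient-TD methods (Sutton et al., 2008; Maei, 2011) can have bounded updates, but they carry a second weight vector, and their equations can be singular (Kolter, 2011). Emphatic-TD (Sutton et al., 2016) has one weight vector and nonsingular equations, but its trace can have infinite variance.

Maei (2018) derived exact actor updates for the GTD(1) and Emphatic-TD($\lambda$) critics. That paper left GTD($\lambda$) with $\lambda<1$ open, and suggested that normalizing the trace might give a single low-variance algorithm. Traces have also been decayed (Hallak et al., 2016), bounded (Yu et al., 2018), clipped (Jiang et al., 2021) and truncated (Zhang & Whiteson, 2022). Hallak et al. proved that a decay rate above $\gamma^2$ preserves stability. Zhang and Whiteson observed that such a rate need not give finite variance, and their own truncation length depends on the unknown MDP.

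The closest lower bound is that of Perdomo et al. (2023): estimators built from the moments used by LSTD fail whenever LSTD fails. This concerns the single trace $e_t=\phi_t$. Amortila et al. (2023) characterize approximation factors when the data are independent transitions. Neither result limits what a better trace could do along a trajectory.

We give such a limit and show that it is attained (Theorems 1 and 2). For ten features and ratios at most $2$, the smallest adequate trace has the following dimension.

| $\gamma$ | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $k$ | 0 | 1 | 3 | 7 | 35 |
| Dimension | 1 | 10 | 220 | 11,440 | 708,930,508 |

If only stability is required, almost a full second weight vector is still necessary (Theorem 3). Both lower bounds concern variance bounds that are uniform over problems. Theorem 4 shows that this uniformity cannot be dropped.

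## 2. RL Setting and Notations

Fix $\gamma\in(0,1)$, $\bar\rho>1$ and $n\ge2$. A *problem* consists of a finite-state MDP with bounded rewards, a behavior policy $\pi_b$, a target policy $\pi\ll\pi_b$ and features $\phi(s)$, such that:

- The behavior chain is irreducible and starts from its stationary distribution $d$.
- The ratios $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$ are at most $\bar\rho$.
- The features lie in $\mathcal X=[-1,1]^{n-1}\times\{1\}$, and the feature matrix $\Phi$ has rank $n$.

The last coordinate is the intercept used by Maei (2018). Open sets and balls of features are taken in $(-1,1)^{n-1}\times\{1\}$. We write $P$ for the target transition matrix, $V^\pi$ for the value function, $\phi_t=\phi(s_t)$, and
$$\delta_t=r_{t+1}+\gamma\theta^\top\phi_{t+1}-\theta^\top\phi_t .$$
The symbol $\mathbb E$ denotes the long-run average over $t$ of ordinary expectations.

Let $t_0\le t$ be the latest time with $\rho_{t_0-1}=0$, or $0$ if there is none. A *trace of dimension $D$* is a rule
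$$e_t=e(\phi_{t_0},\rho_{t_0},\dots,\rho_{t-1},\phi_t)\in\mathbb R^D .$$
The rule may depend on $n,\gamma,\bar\rho$, but not on the problem. We assume that, for each fixed sequence of ratios, it is real analytic on a dense open set of feature sequences.

No recursion, continuity or memory bound is required. Any finite program made of arithmetic, elementary functions and comparisons qualifies. In particular, the definition covers the traces of TD($\lambda$), GTD($\lambda$) and Emphatic-TD($\lambda$), their decayed, clipped, truncated and normalized versions, and any stack of these.

## 3. The Problem Formulation

The actor's objective is $J=d^\top V^\pi$. Degris et al. (2012) and Maei (2018) approximate it by $\mathbb E[\phi_t]^\top\theta$. A critic driven by $e_t$ chooses $\theta$ using the $D$ quantities
$$\mathbb E[\rho_t\delta_te_t]=b-A\theta,\qquad A=\mathbb E[\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top],\quad b=\mathbb E[\rho_tr_{t+1}e_t].\tag{1}$$
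Maei's gradient formula rests on a vector $\eta$ that solves
$$A^\top\eta=\mathbb E[\phi_t].\tag{2}$$

Suppose that $V^\pi=\Phi\theta$, so that $b=A\theta$. If (2) has a solution, then $J=\eta^\top b$. If it has none, some $x$ satisfies
$$Ax=0,\qquad \mathbb E[\phi_t]^\top x\ne0,\tag{3}$$
and the approximate objective takes every real value on the critic's solution set.

We call a trace *well posed* if, on every problem, $A$ exists and (2) is solvable. For $1<p\le\infty$, we call it *$p$-bounded* if its $L^p$ norm is bounded over all times and problems. Bounded variance corresponds to $p=2$. Define $\nu>-1$ by
$$\gamma^{\nu+1}=\bar\rho^{-(1-1/p)}.\tag{4}$$

We seek the least dimension $D^*$ of a well-posed, $p$-bounded trace. Theorems 1 and 2 show that, for $\nu\notin\{0,1,3,5,\dots\}$,
$$D^*=\binom{n-1+k}{k},\qquad k=\min\big\{k'\in\{0,1,3,5,\dots\}:k'>\nu\big\}.\tag{5}$$

## 4. Value-Function Approximation: The Tensor-Emphatic Solution

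For $\beta\in(0,1)$ and an integer $k\ge0$, let
$$F_0=1,\qquad F_t=1+\beta\rho_{t-1}F_{t-1},\qquad e_t=F_t\,\phi_t^{\otimes k}.\tag{6}$$
This trace is a symmetric tensor, so its dimension is $\binom{n-1+k}{k}$. The weights $\mu(s)=\mathbb E[F_t\mathbf 1\{s_t=s\}]$ satisfy
$$\mu^\top=d^\top+\beta\mu^\top P.\tag{7}$$
Define
$$\|g\|_\mu=\Big(\sum_s\mu(s)|g(s)|^{k+1}\Big)^{1/(k+1)},\qquad R(\theta)=\max_{\|\Phi x\|_\mu=1}\big|\langle x^{\otimes k},b-A\theta\rangle\big| .$$

**Theorem 1** (Tensor-Emphatic Solution).

(a) If $\nu<0$, then (6) with $k=0$ and $\beta=\gamma$ is $p$-bounded and well posed.

(b) Let $k>\nu$ be a positive odd integer, and let $\gamma^{k+1}<\beta<\gamma^{\nu+1}$. Then (6) is $p$-bounded, and $A$ has rank $n$ on every problem. With $\gamma_*=\gamma\beta^{-1/(k+1)}<1$, every minimizer $\hat\theta$ of $R$ satisfies
$$|\mathbb E[\phi_t]^\top\hat\theta-J|\le\|\Phi\hat\theta-V^\pi\|_\mu\le\frac{4}{1-\gamma_*}\min_\theta\|\Phi\theta-V^\pi\|_\mu .$$

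*Proof.* Given the past, $\rho_t$ has mean one and is at most $\bar\rho$. Hence $\|\rho_tF_t\|_{L^p}\le\bar\rho^{1-1/p}\|F_t\|_{L^p}$. In both cases $\beta\bar\rho^{1-1/p}<1$ by (4), so
$$\|F_t\|_{L^p}\le(1-\beta\bar\rho^{1-1/p})^{-1}.$$
In case (a), (7) gives $A=\mu^\top(I-\gamma P)\Phi=d^\top\Phi$, so $\eta=1$ solves (2).

In case (b), Jensen's inequality and $\mu^\top P\le\mu^\top/\beta$ give $\|\gamma Pg\|_\mu\le\gamma_*\|g\|_\mu$. Let $v=\Phi x$. Since $k+1$ is even, Hölder's inequality gives
$$\langle x^{\otimes k},Ax\rangle=\sum_s\mu(s)v(s)^k(v-\gamma Pv)(s)\ge(1-\gamma_*)\|v\|_\mu^{k+1}.$$
Thus $A$ has rank $n$. Taking $x$ proportional to $\theta-\theta'$ also gives
$$R(\theta)+R(\theta')\ge(1-\gamma_*)\|\Phi(\theta-\theta')\|_\mu ,$$
so $R$ attains its minimum. By the Bellman equation,
$$\langle x^{\otimes k},b-A\theta\rangle=\sum_s\mu(s)v(s)^k\big[(I-\gamma P)(V^\pi-\Phi\theta)\big](s),$$
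and therefore $R(\theta)\le(1+\gamma_*)\|\Phi\theta-V^\pi\|_\mu$. Since $R(\hat\theta)\le R(\theta)$, the triangle inequality gives the second claimed bound with the factor
$$1+\frac{2(1+\gamma_*)}{1-\gamma_*}\le\frac4{1-\gamma_*}.$$
The first bound follows from $d\le\mu$. ∎

Some comments on this solution:

- Part (a) is the intercept identity of Maei (2018). For $k=1$, (6) is the trace of Hallak et al. (2016), whose contraction argument we carry to higher norms.
- The use of higher norms follows Munos (2007). Testing Bellman errors against a larger function class follows Feng et al. (2019) and Uehara et al. (2020).
- Since $\mu$ has mass $1/(1-\beta)$, the error in $J$ is at most a problem-independent multiple of the best uniform approximation error.

## 5. The Expected Update on Path Problems

In Sections 5–7 we fix a $p$-bounded trace.

A *path* is a finite sequence $\omega=(\phi_0,\dots,\phi_L)$ in $\mathcal X$. We write $e(\omega)$ for the trace of this sequence when all ratios equal $\bar\rho$. For $x\in\mathbb R^n$, put $v_j=x^\top\phi_j$ and $v_{L+1}=0$, and define
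$$a_x(\omega)=\sum_{j=0}^L\bar\rho^{-j}(v_j-\gamma v_{j+1})\,e(\phi_0,\dots,\phi_j),\qquad \ell_x(\omega)=\sum_{j=0}^L\bar\rho^{-j}v_j .\tag{8}$$

We say that $x$ *crosses* an open ball $U$ if $x\ne0$ and $x^\top\phi=0$ for some $\phi\in U$. Equivalently, $x^\top\phi$ takes both signs on $U$. This is an open condition on $x$, and it implies that $U\cap x^\perp$ spans $x^\perp$.

**Lemma 1** (Path Problems).

(a) There is a constant $C_0$ such that $\|e(\phi_0,\dots,\phi_L)\|\le C_0\bar\rho^{L/p}$ for every path.

(b) Let $x$ cross a ball. Let $\omega^i$ be finitely many paths with weights $c_i>0$, and suppose that $\sum_ic_ia_x(\omega^i)$ and $\sum_ic_i\ell_x(\omega^i)$ are not both zero. Then, for some two-action problem and some $\kappa>0$,
$$Ax=\kappa\sum_ic_ia_x(\omega^i),\qquad \mathbb E[\phi_t]^\top x=\kappa\sum_ic_i\ell_x(\omega^i).$$

*Proof.* Given paths with probabilities $c_i$, create a state $(i,j)$ with the $j$th feature of $\omega^i$, and one resting state. Action 1 advances along the path, moves from its end to the resting state, and then stays there. Action 0 moves to $(i,0)$ with probability $c_i$. The target always takes action 1, and the behavior takes it with probability $1/\bar\rho$.

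The behavior chain is irreducible and aperiodic, and the ratios are $\bar\rho$ and $0$. At any time $t>j$, state $(i,j)$ has probability $(1-1/\bar\rho)c_i\bar\rho^{-j}$, and its trace is that of the corresponding prefix of $\omega^i$.

For (a), give the path probability $1/2$, and add one-state paths so that $\Phi$ has rank $n$. The path's trace then occurs with probability at least $(1-1/\bar\rho)\bar\rho^{-L}/2$, and $p$-boundedness gives the claim. Since $\sum_j\bar\rho^{-j}\bar\rho^{j/p}<\infty$, the matrix $A$ exists on all these problems.

For (b), give the resting state a feature in $x^\perp$, add one-state paths whose features span $x^\perp$, and normalize the weights. The added states contribute nothing to $Ax$ or to $\mathbb E[\phi_t]^\top x$. Some original feature lies outside $x^\perp$, so $\Phi$ has rank $n$. Summing over the states gives both formulas. ∎

The construction has two further consequences.

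- Only (a) is used below. If (a) fails, a mixture of countably many paths gives a single MDP on which the trace has infinite $L^p$ norm. The lower bounds therefore apply to every trace whose $L^p$ norm is finite on each countable-state problem.
- Action 0 may be declared terminal. In episodic tasks, the lower bounds thus apply to traces that are cleared between episodes, whether or not zero ratios cut them.

### 5.1 Certificates

Call a path *regular* if it and all its prefixes lie in the open sets where the trace is analytic. The regular paths of each length form a dense open set. Let $\mathcal P(U)$ be the set of regular paths with all features in $U$, and let
$$W(U)=\operatorname{span}\{e(\omega):\omega\in\mathcal P(U)\}.$$
Fix a ball $U$ that minimizes $\dim W(U)$, and write $W=W(U)$. Then
$$W(U')=W\quad\text{for every ball }U'\subseteq U.\tag{9}$$

A *certificate for $x$* is a unit vector $y\in W$ such that $y^\top a_x(\omega)\ge0$ for all $\omega\in\mathcal P(U)$. In finite dimension, a convex cone other than the whole space lies in a closed half-space. Therefore:

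> (C) If $x$ has no certificate, every vector of $W$ is a finite nonnegative combination of the vectors $a_x(\omega)$, $\omega\in\mathcal P(U)$.

The next lemma reverses the sign of the last term of (8), at a cost that the behavior policy rarely sees. Chains with geometrically growing values also underlie the lower bound of Wang et al. (2021).

**Lemma 2** (Sign Reversal). Let $x$ cross $U$, and fix $i\ge0$. There are $\tau,C>0$ with the following property. For every $\omega=(\phi_0,\dots,\phi_i)\in\mathcal P(U)$ with $0<|v_i|\le\tau$, some $\omega'\in\mathcal P(U)$ satisfies
$$\big\|a_x(\omega')-a_x(\omega)+2\bar\rho^{-i}v_i\,e(\omega)\big\|\le C|v_i|^{\nu+1}.$$
If $v_i>0$, it also satisfies $\ell_x(\omega')>\ell_x(\omega)$.

*Proof.* Choose $\sigma>0$ such that $x^\top\phi$ takes all values in $[-\sigma,\sigma]$ on $U$, and let $\tau=\gamma\sigma/2$. Let $L\ge1$ be the largest integer with $2\gamma^{-L}|v_i|\le\sigma$. Append $L$ features from $U$ with
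$$v_{i+l}=2\gamma^{-l}v_i,\qquad 1\le l\le L.$$
In (8), the difference at position $i$ changes from $v_i$ to $-v_i$. The later differences vanish, except for the last. By Lemma 1(a), (4) and the maximality of $L$, the last term has norm at most
$$C_0\sigma\bar\rho^{-L(1-1/p)}=C_0\sigma\gamma^{L(\nu+1)}\le C_0\sigma\Big(\frac{2|v_i|}{\gamma\sigma}\Big)^{\nu+1}.$$
The appended values have the sign of $v_i$, which gives the claim about $\ell_x$.

The extended path may be irregular, so approximate it by regular paths in $U$. The first $i+1$ terms of (8) converge, because the trace is continuous at the prefixes of $\omega$. The intermediate terms tend to zero by Lemma 1(a), and the last term obeys the same bound in the limit. A close enough approximation proves the lemma with a larger constant. ∎

**Lemma 3** (Certificates Vanish to High Order). Let $x$ cross $U$ and have a certificate $y$. Let $h\in\mathcal P(U)$, or let $h$ be empty. Suppose that $y^\top e$ vanishes on every nonempty prefix of $h$, including $h$ itself. Then there is a constant $C'$ such that
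$$0\le(x^\top\phi)\;y^\top e(h,\phi)\le C'|x^\top\phi|^{\nu+1}$$
whenever $(h,\phi)\in\mathcal P(U)$ and $|x^\top\phi|$ is small enough.

*Proof.* Let $h$ have $i$ features, and put $\omega=(h,\phi)$. Then $y^\top a_x(\omega)=\bar\rho^{-i}v_i\,y^\top e(\omega)$, which is nonnegative. For small $v_i\ne0$, Lemma 2 gives
$$0\le y^\top a_x(\omega')\le-\bar\rho^{-i}v_i\,y^\top e(\omega)+C|v_i|^{\nu+1}. \qquad ∎$$

## 6. The Dimension of a Well-Posed Trace

Lemma 3 produces functions that are very flat along a prescribed hyperplane. We now show that a small function space cannot do this for an open set of hyperplanes. The statement is a real analogue of the rank bound of D'Angelo and Lebl (2012) for multiples of powers of a Hermitian form. Our proof is self-contained.

**Lemma 4** (Rank Bound). Let $k\ge1$, and let $X\subseteq\mathbb R^n$ be a subspace of dimension $q\ge2$. Let $O$ be a nonempty open subset of $X$ whose elements cross a ball $B$. Let $\mathcal G$ be a finite-dimensional space of analytic functions on $B$. Suppose that, for each $x\in O$, some nonzero $g\in\mathcal G$ has all derivatives of order less than $k$ equal to zero on $B\cap x^\perp$. Then
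$$\dim\mathcal G\ge\binom{q-1+k}{k}.$$

*Proof.* Let $g_1,\dots,g_M$ be a basis of $\mathcal G$, and let $T=\mathbb R^{n-1}\times\{0\}$.

*Step 1: an analytic choice of $g$.* Choose $x_0\in O$, $\phi_0\in B\cap x_0^\perp$ and $u\in T$ with $x_0^\top u=1$. For $(x,\phi)$ in a small product neighborhood of $(x_0,\phi_0)$, the point
$$\Pi_x\phi=\phi-\frac{x^\top\phi}{x^\top u}\,u$$
lies in $B\cap x^\perp$. For each such $x$, consider the linear equations in $c\in\mathbb R^M$
$$\sum_ic_i(\partial_u^lg_i)(\Pi_x\phi)=0\qquad(0\le l<k,\ \ \phi\text{ near }\phi_0).$$
They have a nonzero solution, and their coefficients are analytic in $x$. Near an $x$ at which their rank is largest, one fixed finite subsystem has that rank and so implies all the equations. Cramer's rule then gives a nonzero analytic solution $c(x)$ on a ball $O_1\subseteq O$. Put
$$\Gamma(x,\phi)=\sum_ic_i(x)g_i(\phi).$$
This function is analytic and not identically zero on $O_1\times B$. Every finite matrix of its values, with rows indexed by $x$ and columns by $\phi$, has rank at most $M$.

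*Step 2: factorization.* The points $(x,\Pi_x\phi)$ with $x\in O_1$ form an open piece $\Sigma$ of the hypersurface $x^\top\phi=0$. Let $k'$ be the least integer for which $\partial_u^{k'}\Gamma$ is not identically zero on $\Sigma$. It is finite by analyticity, and $k'\ge k$.

Choose $(x_1,\phi_1)\in\Sigma$ at which this derivative is nonzero. Since $q\ge2$, we can move $\phi_1$ slightly within $x_1^\perp$ so that $\phi_1\notin X^\perp$. Taylor expansion in the direction $u$ gives, near this point,
$$\Gamma(x,\phi)=(x^\top\phi)^{k'}H(x,\phi),$$
with $H$ continuous and $H(x_1,\phi_1)\ne0$.

*Step 3: rescaling.* Complete $x_1$ to a basis $x_1,z_1,\dots,z_{q-2},z$ of $X$ with $z_l^\top\phi_1=0$ and $z^\top\phi_1=1$. Since $\mathbb R^n=T\oplus\mathbb R\phi_1$, the functionals $x_1,z_1,\dots,z_{q-2}$ are linearly independent on $T$. Let $u_0,u_1,\dots,u_{q-2}\in T$ be dual to them. For $\alpha,\xi\in\mathbb R^{q-2}$ and $s,t\in\mathbb R$, set
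$$x=x_1+\varepsilon\sum_l\alpha_lz_l+\varepsilon^2tz,\qquad \phi=\phi_1+\varepsilon\sum_l\xi_lu_l+\varepsilon^2su_0 .$$
Then $x^\top\phi=\varepsilon^2(s+t+\alpha^\top\xi)+O(\varepsilon^3)$. As $\varepsilon\to0$,
$$\varepsilon^{-2k'}\Gamma(x,\phi)\longrightarrow H(x_1,\phi_1)\,\big\langle(1,t,\alpha),(s,1,\xi)\big\rangle^{k'}.$$
Every finite matrix of values of the limit also has rank at most $M$.

A homogeneous polynomial that vanishes on an affine hyperplane missing the origin is zero. Hence the $k'$th tensor powers of the vectors $(1,t,\alpha)$ span all symmetric $k'$-tensors on $\mathbb R^q$, and so do those of the vectors $(s,1,\xi)$. The limit therefore has rank $\binom{q-1+k'}{k'}\ge\binom{q-1+k}{k}$. ∎

From here to the end of Section 7, $k$ is the least positive odd integer with $k\ge\nu$. A certificate may vanish on many histories, and these may depend on $x$. The next proof finds one history that works for an open set of $x$.

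**Lemma 5** (Counting Certificates). Let $X\subseteq\mathbb R^n$ be a subspace of dimension $q\ge2$, and let $N_0$ be a subspace of $W$. If every $x\in X$ that crosses $U$ has a certificate in $N_0$, then $\dim N_0\ge\binom{q-1+k}{k}$.

*Proof.* Since $q\ge2$, the vectors that cross $U$ form a nonempty open subset of $X$. For a subspace $N\subseteq N_0$, let $\mathcal Z(N)$ be the set of $x\in X$ that have a certificate in $N$. It is closed, because $a_x(\omega)$ is linear in $x$ and the unit sphere is compact. Choose $N$ of least dimension such that $\mathcal Z(N)$ contains a nonempty open set $O$ of vectors crossing $U$. Then $N\ne\{0\}$.

The hyperplanes $x^\perp$, $x\in O$, cover some ball $U_1\subseteq U$. To see this, take $x\in O$, $\phi\in U\cap x^\perp$ outside $X^\perp$, and $z\in X$ with $z^\top\phi\ne0$. For $\phi'$ near $\phi$, the vector $x-(x^\top\phi'/z^\top\phi')z$ lies in $O$ and is orthogonal to $\phi'$.

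By (9), some path in $\mathcal P(U_1)$ has a trace that is not orthogonal to $N$. Take a shortest such path and write it as $(h,\phi^*)$. The traces of all nonempty prefixes of $h$ are orthogonal to $N$. Choose a ball $B\subseteq U_1$ around $\phi^*$ such that $(h,\phi)$ is regular for all $\phi\in B$, and put
$$\mathcal G=\{y^\top e(h,\cdot):y\in N\},\qquad N'=\{y\in N:y^\top e(h,\cdot)\equiv0\text{ on }B\}.$$
Then $N'$ is a proper subspace of $N$. The vectors of $O$ that cross $B$ form a nonempty open set. By the minimality of $N$, removing the closed set $\mathcal Z(N')$ from it leaves a nonempty open set $O'$.

Let $x\in O'$, and let $y\in N$ be a certificate for $x$. Then $g=y^\top e(h,\cdot)$ is analytic and not identically zero on $B$. Let $k_x$ be the least order of a normal derivative of $g$ that does not vanish identically on $B\cap x^\perp$. It is finite by analyticity.

Along the normal line through a point where this derivative is nonzero, $g\sim c\,(x^\top\phi)^{k_x}$ with $c\ne0$. The first inequality of Lemma 3 makes $k_x$ odd, and the second gives $k_x\ge\nu$. Hence $k_x\ge k$, and all derivatives of $g$ of order less than $k$ vanish on $B\cap x^\perp$. Lemma 4 now applies to $O'$, and $\dim\mathcal G\le\dim N_0$. ∎

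**Theorem 2** (Lower Bound on the Trace Dimension). Let $\nu>0$, and let $k$ be the least odd integer with $k\ge\nu$. For every $p$-bounded trace of dimension
$$D<\binom{n-1+k}{k},$$
there is a finite two-action problem on which (2) has no solution. This problem admits two reward functions whose value functions are exactly representable, whose pairs $(A,b)$ are identical, and whose objectives $J$ are nonzero and of opposite sign.

*Proof.* Suppose that (3) holds on no two-action problem. Let $x$ cross $U$, and suppose that $x$ has no certificate. By Lemma 1(b), for paths in $\mathcal P(U)$ and nonnegative coefficients,
$$\sum_ic_ia_x(\omega^i)=0\quad\Longrightarrow\quad\sum_ic_i\ell_x(\omega^i)=0.\tag{10}$$
By (C), each $-a_x(\omega)$ is a nonnegative combination of vectors $a_x(\omega^i)$. By (10), $-\ell_x(\omega)$ is the same combination of the numbers $\ell_x(\omega^i)$. So (10) holds for coefficients of either sign. Consequently some $y\in W$ satisfies $y^\top a_x=\ell_x$ on $\mathcal P(U)$.

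Take a regular one-state path $\omega$ with $v_0>0$ small. For it, $y^\top a_x(\omega)=v_0\,y^\top e(\omega)=v_0$. Lemma 2 gives
$$v_0<\ell_x(\omega')=y^\top a_x(\omega')\le-v_0+C\|y\|v_0^{\nu+1}.$$
This is impossible for small $v_0$, because $\nu>0$.

Thus every $x$ that crosses $U$ has a certificate. Lemma 5 with $X=\mathbb R^n$ and $N_0=W$ gives $D\ge\binom{n-1+k}{k}$, a contradiction.

So (3) holds on some two-action problem. Use the rewards $r_{t+1}=\pm x^\top(\phi_t-\gamma\phi_{t+1})$. They give $V^\pi=\pm\Phi x$, $b=\pm Ax=0$ and $J=\pm\mathbb E[\phi_t]^\top x$. ∎

Theorems 1 and 2 prove (5). The two reward functions share one transition kernel. Hence any method that reads rewards only through $b$ fails on one of them, even with unlimited data and full knowledge of the dynamics. Changing the solver or adding a regularizer does not help.

## 7. Stability and the Second Set of Weights

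Gradient-TD accepts singular problems and secures only stability. We now show that its doubled memory is essentially necessary for that weaker goal.

A *linear TD method with $m$ auxiliary weights* has the form
$$\begin{pmatrix}\theta\\u\end{pmatrix}\leftarrow\begin{pmatrix}\theta\\u\end{pmatrix}+\alpha_t\big(\rho_t\delta_te_t+G_tu\big).\tag{11}$$
Here $u\in\mathbb R^m$, $e_t$ is a trace of dimension $n+m$, and $G_t$ is any matrix process with a long-run mean. Emphatic-TD has $m=0$, and GTD($\lambda$) has $m=n$. Some nondegeneracy must be assumed, since a method that never updates is stable.

**Theorem 3** (Necessity of the Second Weight Vector). Let $\nu>1$, and let the trace in (11) be $p$-bounded. Assume one of the following.

(a) $m\le n-2$, and on one-state paths $e(\phi)=c(\phi)M\phi$, where $c$ is continuous and positive and $M$ has rank $n$.

(b) $m\le n-(6n)^{1/3}$, and $\dim W(U')\ge n$ for every ball $U'$.

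Then, on some finite two-action problem with zero rewards, the mean dynamics of (11) have a solution $\exp(\kappa t)(x,0)$ with $\kappa>0$ and $x\ne0$. This remains true for any constant ratio between the step-sizes of $\theta$ and $u$.

*Proof.* Let $X=\{x:(x,0)\in W\}$ and $q=\dim X$, so that $\dim W\le q+m$. In case (a), $W$ contains the range of $M$. Thus in both cases $\dim W\ge n$ and $q\ge n-m\ge2$. Also $k\ge3$.

Suppose that every $x\in X$ crossing $U$ has a certificate $y$.

In case (a), Lemma 3 with empty $h$, extended by continuity, gives $y^\top M\phi=O(|x^\top\phi|^\nu)$ near a point of $U\cap x^\perp$. The affine function $y^\top M\phi$ is therefore a multiple of $x^\top\phi$, and the multiple is zero because $\nu>1$. All these certificates lie in $N_0=W\cap(\operatorname{range}M)^\perp$, and
$$\dim N_0\le q+m-n<q\le\binom{q-1+k}{k}.$$
This contradicts Lemma 5.

In case (b), $\binom{q+2}{3}-q>q^3/6\ge n>m$. Hence $\dim W<\binom{q+2}{3}$, which contradicts Lemma 5 with $N_0=W$.

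So some $x\in X$ crosses $U$ and has no certificate. Since $-(x,0)\in W$, (C) and Lemma 1(b) give a problem with $Ax=-\kappa(x,0)$. With zero rewards, the mean update at $(x,0)$ is $\kappa(x,0)$. It does not involve $G_t$, and its $u$-component is zero. ∎

Part (a) is tight to within one weight. GTD has $m=n$ and the bounded trace $(0,\phi_t)$. With zero rewards its mean dynamics are $\dot\theta=A_0^\top u$ and $\dot u=-A_0\theta-u$, where $A_0$ is the TD(0) matrix. Along them, $\|\theta\|^2+\|u\|^2$ never increases.

## 8. Reset-ETD: A Trace That Is Bounded on Each Finite Problem

The lower bounds fail if the variance bound may grow with the number of states. The following trace has dimension $n$ and no tuning parameter, although it keeps an $n\times n$ matrix. It discards its emphasis when earlier features have built up enough positive definiteness to cover the loss. The test is a pathwise relative of the matrix inequality of Kolter (2011).

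> **Algorithm 1: The Reset-ETD Algorithm**
>
> Initialize $F$, $Z$ and $\rho$ to zero. For each sample $(\phi,a,r,\phi')$:
> 1. $F\leftarrow\gamma\rho F$ and $Z\leftarrow\rho Z$.
> 2. If $Z\succeq F\phi\phi^\top$, reset $F\leftarrow0$ and $Z\leftarrow0$.
> 3. $F\leftarrow F+1$, and then $Z\leftarrow Z+(1-\gamma)F\phi\phi^\top$.
> 4. $\rho\leftarrow\pi(a|s)/\pi_b(a|s)$, and then $\theta\leftarrow\theta+\alpha\rho\delta F\phi$.

**Theorem 4** (Stability of Reset-ETD). On every problem, the trace $e_t=F_t\phi_t$ is bounded by a constant that depends only on $n,\gamma,\bar\rho$ and the number of states $|\mathcal S|$. Moreover, $A$ exists and
$$x^\top Ax\ge\tfrac12\mathbb E[(x^\top\phi_t)^2]\quad\text{for all }x.$$

*Proof.* Let $F_t$ and $Z_t$ denote the values after step 3.

*Boundedness.* Put $M=2/(1-\gamma)$ and $\gamma'=2\gamma/(1+\gamma)$, and choose $L$ with $\gamma'^L\le1-\gamma$. If $F_t\ge M$, there was no reset at time $t$, and $F_t\le\gamma'\rho_{t-1}F_{t-1}$.

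Suppose that $F\ge M$ for $L|\mathcal S|+1$ consecutive steps. Two of them, $t'$ and $t\ge t'+L$, visit the same state. With $\Lambda=\rho_{t'}\cdots\rho_{t-1}$, the quantities tested at time $t$ satisfy
$$F\le\gamma'^L\Lambda F_{t'},\qquad Z\succeq(1-\gamma)\Lambda F_{t'}\phi_t\phi_t^\top .$$
This forces a reset, a contradiction. Since $F_t\le(1+\bar\rho)F_{t-1}$, we get $F_t\le M(1+\bar\rho)^{L|\mathcal S|}$.

*Existence of $A$.* At each state, $\rho_t\ge1$ has positive probability. While all ratios are at least one and no reset occurs, $Z$ never decreases, and each visit adds at least $(1-\gamma)\phi\phi^\top$. Since $F$ is bounded, a stretch of such steps of a fixed length forces a reset. The times between resets thus have geometric tails. After a reset, $(F,Z)$ is determined by the current state. The process is therefore a Markov renewal process with finitely many types, and the required long-run averages exist.

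*Positivity.* Let $v_t=x^\top\phi_t$ and $Q_t=x^\top Z_tx\ge0$. Then
$$\gamma\rho_{t-1}F_{t-1}v_t^2\le\big((2-\gamma)F_t-1\big)v_t^2+\rho_{t-1}Q_{t-1}-Q_t .$$
Without a reset this is an equality, and with a reset it follows from the test. The ratio has conditional mean one, so the last two terms telescope in expectation. Hence
$$\mathbb E[\gamma\rho_tF_tv_{t+1}^2]\le\mathbb E\big[((2-\gamma)F_t-1)v_t^2\big].$$
Using $2v_tv_{t+1}\le v_t^2+v_{t+1}^2$, we conclude that
$$x^\top Ax\ge(1-\tfrac\gamma2)\mathbb E[F_tv_t^2]-\tfrac12\mathbb E[\gamma\rho_tF_tv_{t+1}^2]\ge\tfrac12\mathbb E[v_t^2]. \qquad ∎$$

If $\gamma^4\bar\rho>1$, Theorem 2 implies that the variance of this trace is unbounded over finite problems, and infinite on some countable one.

## 9. Counterexample for Normalized GTD(1)

Maei (2018) proposed replacing the GTD(1) trace $e_t$ by $e_t/\|e_t\|$. This fails on the two-state MDP that the same paper uses against Off-PAC. The scalar features there are $1$ and $2$, and the target always moves to the second state. The normalized trace is identically $1$. Under uniform behavior, $A=3/2-2\gamma$, which vanishes at $\gamma=3/4$ and is negative for larger $\gamma$.

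That example has no intercept, but adding one does not rescue the method. The normalized trace is $\infty$-bounded, has dimension $n$, and equals $\phi/\|\phi\|$ on one-state paths. For $p=\infty$, the condition $\nu>1$ reads $\gamma^2\bar\rho>1$. Under this condition and for every $n\ge2$, Theorem 2 gives a problem on which the objective is undetermined, and Theorem 3(a) gives one on which the mean dynamics diverge.

When $\gamma^2\bar\rho<1$, the unnormalized trace already has bounded variance. Apart from the boundary, normalization therefore fails throughout the range in which it is needed.

## 10. Conclusions and Future Works

Among methods driven by a fixed trace, the drawbacks of the Gradient and Emphatic families are unavoidable once $\gamma^4\bar\rho>1$. With uniformly bounded variance, stability costs nearly a second weight vector. Determining the actor's objective on every problem costs $\binom{n-1+k}{k}$ equations, where $k$ grows linearly with the horizon $1/(1-\gamma)$.

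These are worst-case results about expected updates, and the hard problems may have poorly conditioned features. They do not cover traces that are tuned to the problem or learned from it (Zhang et al., 2020; Zhang & Whiteson, 2022). Nor do they cover updates that multiply two nearly independent samples (Feng et al., 2019; Qian & Zhang, 2025). A well-posed critic with linear cost and uniformly bounded variance must leave the fixed-trace class in some such way.

Open questions include the boundary values of $\nu$, the case $m=n-1$, traces that are not piecewise analytic, and an $O(n)$ version of Reset-ETD.

## References

Amortila, P., Jiang, N., Szepesvári, Cs. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.

D'Angelo, J. P., Lebl, J. (2012). Pfister's theorem fails in the Hermitian case. *Proceedings of the American Mathematical Society* 140.

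Degris, T., White, M., Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.

Feng, Y., Li, L., Liu, Q. (2019). A kernel loss for solving the Bellman equation. *NeurIPS*.

Hallak, A., Tamar, A., Munos, R., Mannor, S. (2016). Generalized emphatic temporal difference learning: bias-variance analysis. *AAAI*.

Jiang, R., Zahavy, T., Xu, Z., White, A., Hessel, M., Blundell, C., van Hasselt, H. (2021). Emphatic algorithms for deep reinforcement learning. *ICML*.

Kolter, J. Z. (2011). The fixed points of off-policy TD. *NeurIPS*.

Maei, H. R. (2011). *Gradient temporal-difference learning algorithms*. PhD thesis, University of Alberta.

Maei, H. R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* 46.

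Perdomo, J. C., Krishnamurthy, A., Bartlett, P., Kakade, S. (2023). A complete characterization of linear estimators for offline policy evaluation. *JMLR* 24.

Qian, X., Zhang, S. (2025). Revisiting a design choice in gradient temporal difference learning. *ICLR*.

Sutton, R. S., Mahmood, A. R., White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.

Sutton, R. S., Szepesvári, Cs., Maei, H. R. (2008). A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. *NeurIPS*.

Uehara, M., Huang, J., Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

Wang, R., Foster, D. P., Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Yu, H., Mahmood, A. R., Sutton, R. S. (2018). On generalized Bellman equations and temporal-difference learning. *JMLR* 19.

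Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.

Zhang, S., Whiteson, S. (2022). Truncated emphatic temporal difference methods for prediction and control. *JMLR* 23.
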